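# The Missing Factor in Matrix Concentration Inequalities and Its Learning Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

The matrix Chernoff, Bernstein and Hoeffding inequalities are standard tools of learning theory. They are derived from exponential moments, which can overestimate a tail at $x/\sigma$ standard deviations by a factor of order $x/\sigma$. For scalars, this "missing factor" was restored by Pinelis, Talagrand and Bentkus. We restore it for matrices.

For any sum of independent, centered $d\times d$ Hermitian contractions with matrix variance at most $\sigma^2$, we show that the matrix Bennett bound can be multiplied by $O(\sigma/x)$ when $x\le\sigma^2/10$. The result is optimal up to an absolute constant. For i.i.d. sums, and for martingales with scalar variance bounds, the tail is at most $5.12\,d$ times a binomial or Poisson tail over the whole range.

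Our starting point is the one-sided Jensen's trace inequality of Gong, Li, Wang and Zhang. We extend it from Laplace transforms to truncated powers and give it a second-order form with a commutator remainder. As applications, we show that coordinate sampling is least favorable for covariance estimation up to a factor $7.1$ in failure probability. We also determine the second-order terms of the associated sample complexity and of the Rademacher complexity of the spectraplex.

## 1 Introduction

The *matrix Bernstein inequality* [1, 2, 3] and its relatives underlie the analysis of covariance estimation, least squares, random features and matrix completion. They address the following extremal problem.

**Definition 1 (The matrix Bernstein problem).** A *$(d,\sigma)$-sum* is a finite sum $S=\sum_iX_i$ of independent $d\times d$ Hermitian random matrices with
$$\mathbb EX_i=0,\qquad \|X_i\|_{\rm op}\le1,\qquad \sum_iV_i\preceq\sigma^2I,\quad\text{where }V_i:=\mathbb EX_i^2 .$$
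Determine $\mathcal P(d,\sigma,x)$, the supremum of $\mathbb P(\lambda_{\max}(S)\ge x)$ over all $(d,\sigma)$-sums.

With $H(u)=(1+u)\log(1+u)-u$, the standard Bennett and Bernstein bounds [3, 4] are
$$\mathcal P(d,\sigma,x)\le B:=d\,e^{-\sigma^2H(x/\sigma^2)}\le d\,e^{-z^2/2},\qquad z:=\frac{x}{\sqrt{\sigma^2+x/3}}.\tag{1}$$
The exponent in $B$ and the factor $d$ cannot be improved. Two questions remain.

**(A) The order of the tail.** For $d=1$, Talagrand [5] showed that $B$ is too large by a factor of order $x/\sigma$ when $x$ is at most a small multiple of $\sigma^2$. In the scalar case, one can tilt the distribution exponentially and apply the Berry–Esseen theorem. Tilting by $\operatorname{tr}e^{\theta S}$ destroys independence, and to our knowledge no matrix counterpart was known.

> *Is the same factor missing from the matrix inequality, or can noncommuting summands use it up?*

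**(B) The least favorable distribution.** The usual example showing that the matrix Chernoff bound needs its factor $d$ is coordinate sampling. Its failure probability differs from the bound by an unbounded factor.

> *Is coordinate sampling the worst case up to a constant, at every sample size and confidence level?*

We show that the factor is indeed missing, and that the answer to (B) is yes.

### 1.1 Our results

#### 1.1.1 Improving matrix concentration

Let $\bar\Phi$ denote the standard Gaussian tail function.

**Theorem 2 (Informal, see Theorems 12 and 14 and Corollary 13).** *For $\sigma\le x\le\sigma^2/10$,*
$$\mathcal P(d,\sigma,x)=\Theta\Big(\min\Big\{1,\ \frac\sigma x\,d\,e^{-\sigma^2H(x/\sigma^2)}\Big\}\Big).$$
*For every $x>0$, $\mathcal P(d,\sigma,x)=O(d\,\bar\Phi(z))$. All constants are absolute.*

The hypotheses are those of Definition 1. In particular, the variance parameter is $\|\sum_iV_i\|_{\rm op}$, which can be $d$ times smaller than $\sum_i\|V_i\|_{\rm op}$.

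Our constant in this generality is $31$, so the gain is an asymptotic one. In several common settings we obtain small constants and cover the whole range.

**Theorem 3 (Informal, see Theorems 9 and 10).** *In each setting of Table 1, $\mathbb P(\lambda_{\max}(S)\ge x)\le c\,d\,\mathbb P(T\ge x)$ for every $x$ in the support of $T$.*

| Summands | Assumptions | Scalar variable $T$ | $c$ |
|---|---|---|---|
| Adapted | $0\preceq X_k\preceq I$, conditional means $\preceq pI$ | Binomial | $4.47$ |
| Martingale differences | $X_k\preceq I$, conditional variances $\preceq vI$ | Rescaled centered binomial | $5.12$ |
| Martingale differences | $X_k\preceq I$, norms of conditional variances sum to at most $\sigma^2$ | Centered Poisson | $5.12$ |
| Independent, centered | $X_i^2\preceq C_i^2$, $\sum_iC_i^2\preceq\sigma^2I$ | $N(0,\sigma^2)$ | $4.47$ |

*Table 1. Tail comparisons. The last row improves on $d\,e^{-x^2/2\sigma^2}$ whenever $x\ge1.8\sigma$.*

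#### 1.1.2 Applications in learning theory

**Covariance estimation.** Consider isotropic features in dimension $d$ with squared norm at most $K$. We want the empirical covariance to exceed $(1-\epsilon)I$ with probability $1-\delta$. The matrix Chernoff bound asks for $L/\kappa$ samples, where $L=\log(d/\delta)$ and $\kappa$ is a binary relative entropy of order $1/K$. We show that the correct number is
$$\big(L-\tfrac12\log L+O_\epsilon(1)\big)/\kappa .$$

**Rademacher complexity.** For linear predictors on the spectraplex, the familiar factor $\sqrt{2\log d}$ improves to $\sqrt{2\log d-\log\log d+O(1)}$, which is optimal.

### 1.2 Overview of techniques

**Potentials beyond the exponential.** In their work on matrix online learning, Gong, Li, Wang and Zhang [6] introduced an inequality which, after an affine change of variables, reads
$$\operatorname{tr}f(A+X)\le\operatorname{tr}\big[(I-X)f(A)+Xf(A+I)\big],\qquad0\preceq X\preceq I.\tag{2}$$
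Its right side is affine in $X$, so a scalar potential argument can be run on matrices without loss. They proved (2) when $f''$ is the Laplace transform of a non-negative function, and showed that convexity alone is insufficient. We apply their idea to tail bounds.

**Challenge of truncated powers.** In Markov's inequality, a positive mixture of increasing exponentials never beats the best single exponential. The potentials that recover the missing factor are the truncated powers $(y-t)_+^k$ [7, 8, 9, 10], which lie outside the class in [6].

We therefore put the positive representation on the pair of matrices instead of on the function. This proves (2) for $k=3$, and a version involving $X^2$ for $k=4$.

**Challenge of the matrix variance.** Adding one summand at a time leads to $\sum_i\|V_i\|_{\rm op}$. To reach $\|\sum_iV_i\|_{\rm op}$ we treat all summands together, as in Stein's method. This produces terms $\operatorname{tr}[V_i\,h(S-X_i)]$ with $h$ convex, and $X_i$ must be put back before they can be added.

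For scalars, Jensen's inequality does this for free. For matrices, $h$ is not operator convex, and two errors appear. One is a squared commutator, which a remainder in our trace inequality cancels. The other involves $\sum_iV_i^2$. We control it using the gap in $\log(1+w)\le w$, which the usual proof of (1) discards.

### 1.3 Related works

**Scalar inequalities.** Comparison through truncated powers goes back to Eaton [7] and Pinelis [8, 9]. Bentkus [10] proved the binomial and Poisson comparisons for martingales. Our test function in Section 4.3 is in the spirit of the concentration inequality approach of Chen and Shao [11].

**Matrix concentration.** The baselines are due to Ahlswede and Winter [1], Oliveira [2] and Tropp [3, 12]. Mackey et al. [13] developed Stein's method for matrices, and the first step of Theorem 10 is their argument. Universality and comparison theorems [14, 15] relate a sum to a Gaussian matrix up to error terms. They can improve greatly on (1) for strongly noncommutative models, whereas we determine the worst case.

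**Trace inequalities.** Lemma 7 belongs to Heinävaara's theory of tracial joint spectral measures [16], which extends Stahl's theorem [17]. We claim no novelty for it and include a proof of the form we need. Stahl's theorem is also used for random matrices in [15].

### 1.4 Outlook

**Matrix variance for martingales.** The matrix Freedman inequality [12] uses the norm of the sum of conditional variances. Theorem 9 uses the sum of their norms. We do not settle whether the missing factor can be restored with the smaller parameter.

**Very large deviations.** For general $(d,\sigma)$-sums and $x>\sigma^2/10$, we obtain the factor only with Bernstein's exponent. Bennett's exponent in that range remains open, although Theorem 9 covers i.i.d. sums.

### 1.5 Roadmap

Section 2 collects known tools, and Section 3 proves the trace inequalities. Section 4 derives the tail bounds, Section 5 shows their optimality, and Section 6 gives the applications.

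## 2 Preliminaries

**Notations.** We write $\|\cdot\|_F$ for the Frobenius norm, $[A,X]=AX-XA$, and $y_\pm=\max\{\pm y,0\}$. For a random matrix $M$, let $\|M\|_2=(\mathbb E\|M\|_F^2)^{1/2}$. The divided difference $g[a,b]$ is the average of $g'$ between $a$ and $b$. A Poisson variable of mean $w$ is denoted by $\Pi_w$.

Let $\mathcal F_k$ be the class of finite-valued functions $y\mapsto\int(y-t)_+^k\,d\nu(t)$, where $\nu$ is a non-negative measure. It is closed under shifts and under positive mixtures that remain finite. Its smooth members have non-negative derivatives of all orders up to $k+1$.

### 2.1 The Laplace transform baseline

Let $\psi(\theta)=e^\theta-1-\theta$.

**Lemma 4 (Tropp [3]).** *For a $(d,\sigma)$-sum $S$, a fixed Hermitian $Q$ and $\theta\ge0$,*
$$\mathbb E\operatorname{tr}e^{Q+\theta S}\le\operatorname{tr}\exp\Big(Q+\sum_i\log(I+\psi(\theta)V_i)\Big).$$
*In particular, $\mathbb E\operatorname{tr}e^{\theta S}\le d\,e^{\sigma^2\psi(\theta)}$.*

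This follows by iterating the consequence $\mathbb E\operatorname{tr}e^{A+Y}\le\operatorname{tr}e^{A+\log\mathbb Ee^Y}$ of Lieb's theorem, using $\mathbb Ee^{\theta X_i}\preceq I+\psi(\theta)V_i$ and the operator monotonicity of $\log$. The choice $\theta=\log(1+x/\sigma^2)$ gives (1).

### 2.2 Matrix inequalities

For Hermitian matrices, $\operatorname{tr}[AXAX]\le\operatorname{tr}[A^2X^2]$. The function $\operatorname{tr}f$ is convex if $f$ is, and monotone if $f$ is. We also use the Daleckii–Krein formulas.

**Lemma 5 (see [18]).** *Let $A,X$ be Hermitian and $f\in C^2$. In an eigenbasis of $A$, with eigenvalues $a_j$, the derivative of $r\mapsto f(A+rX)$ at $0$ has entries $f[a_j,a_k]X_{jk}$. The first two derivatives of $r\mapsto\operatorname{tr}f(A+rX)$ at $0$ are*
$$\operatorname{tr}[Xf'(A)]\qquad\text{and}\qquad\sum_{j,k}f'[a_j,a_k]\,|X_{jk}|^2 .$$

### 2.3 From truncated moments to tails

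Let $c_k=k!\,(e/k)^k$, so that $c_3<4.47$ and $c_4<5.12$.

**Lemma 6 (Pinelis [9]).** *Let $T$ be Gaussian, or an increasing affine image of a binomial or Poisson variable. For $x$ in the support of $T$,*
$$\inf_{t<x}\frac{\mathbb E(T-t)_+^k}{(x-t)^k}\le c_k\,\mathbb P(T\ge x).$$

*Proof.* If $x$ is the smallest point of the support, let $t\to-\infty$. Otherwise, log-concavity of the tail gives $\theta>0$ such that $\mathbb P(T\ge y)\le\mathbb P(T\ge x)e^{-\theta(y-x)}$ for all $y$. In the discrete cases this holds on the lattice, and extends to all $y$ by rounding up. Integrating against $k(y-t)_+^{k-1}$ gives
$$\mathbb E(T-t)_+^k\le\mathbb P(T\ge x)\,e^{\theta(x-t)}\,k!/\theta^k.$$
Take $t=x-k/\theta$. ∎

## 3 One-Sided Jensen's Trace Inequalities for Truncated Powers

We first express $\operatorname{tr}f(A+rX)$ as a positive mixture of scalar evaluations of $f$ and $f''$.

**Lemma 7 (Positive representation; cf. [16]).** *For Hermitian $A,X$ there are finite non-negative measures $\mu_0,\mu_2$, compactly supported in $\mathbb R\times[\lambda_{\min}(X),\lambda_{\max}(X)]$, such that for all $f\in C^2$ and $r\in\mathbb R$,*
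$$\operatorname{tr}f(A+rX)=\int f(s+ry)\,d\mu_0(s,y)+\int f''(s+ry)\,d\mu_2(s,y).$$

*Proof.* For a square matrix $N$, put $J(N)=\frac1\pi\sum_j(\operatorname{Im}\lambda_j(N))_-$. Let $P$ range over the spectral projections of $X$. We claim that every invertible Hermitian $M$ satisfies
$$\operatorname{tr}M_+=\sum_P\operatorname{tr}(PMP)_++\int_{\mathbb R}J\big((y-X)^{-1}M\big)\,dy.\tag{3}$$

For $\operatorname{Im}\zeta>0$, the matrix $(\zeta-X)^{-1}M$ has no real eigenvalue. Indeed, suppose $Mv=\lambda(\zeta-X)v$ with $\lambda$ real and $v\ne0$. Taking the imaginary part of $v^*Mv$ gives $\lambda=0$, which contradicts invertibility.

Hence the sum $F(\zeta)$ of its eigenvalues in the lower half-plane is holomorphic. It satisfies $\operatorname{Im}F\le0$ and $|F(\zeta)|\le d\|M\|_{\rm op}/\operatorname{Im}\zeta$. By the Herglotz–Nevanlinna theorem, $F(\zeta)=\int(\zeta-y)^{-1}d\nu(y)$ for a finite measure $\nu\ge0$.

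For real $y$ and $\eta>0$,
$$-\eta\operatorname{Im}F(y+i\eta)=\sum_j\Big(\operatorname{Re}\lambda_j\big(i\eta(y+i\eta-X)^{-1}M\big)\Big)_+.$$
We identify $\nu$ in three steps.

- As $\eta\to\infty$, the matrix on the right tends to $M$. Hence $\nu(\mathbb R)=\operatorname{tr}M_+$.
- If $y$ is the eigenvalue of $X$ belonging to $P$, that matrix tends to $PM$ as $\eta\to0$. Since $PM$ and $PMP$ have the same eigenvalues, $\nu(\{y\})=\operatorname{tr}(PMP)_+$.
- Away from the spectrum of $X$, $\operatorname{Im}F$ extends continuously to the real line. By Stieltjes inversion, $\nu$ has density $J((y-X)^{-1}M)$ there.

This proves (3).

Let $\mu_0$ count the joint eigenvalues $(s,y)$ of the commuting matrices $\sum_PPAP$ and $X$. Let $\mu_2$ have density $\omega(s,y)=J((y-X)^{-1}(A-s))$. The product of a definite matrix and a Hermitian matrix has real spectrum. So $\omega$ vanishes unless $s$ and $y$ lie in the convex hulls of the spectra of $A$ and $X$, respectively.

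Apply (3) to $M=A+rX-t$. Since $(y-X)^{-1}M=(y-X)^{-1}(A-(t-ry))-rI$, we obtain, for all but finitely many $t$,
$$\operatorname{tr}(A+rX-t)_+=\int(s+ry-t)_+\,d\mu_0+\int\omega(t-ry,y)\,dy .$$
Multiply by $f''(t)$ and integrate over a large interval. Taylor's formula gives the claimed identity up to an affine function, and affine functions satisfy it by the definition of $\mu_0$. The case $f''=1$ shows that $\mu_2$ is finite. ∎

### 3.1 Main result

**Theorem 8 (Main technical result).** *Let $A,X$ be Hermitian.*

*(a) If $f\in C^2$, both $f$ and $f''$ are convex, and $0\preceq X\preceq I$, then (2) holds. This includes every $f\in\mathcal F_3$.*

*(b) If $f\in\mathcal F_4$ and $X\preceq\ell I$ with $\ell>0$, then*
$$\operatorname{tr}f(A+X)\le\operatorname{tr}\Big[f(A)+Xf'(A)+X^2\,\frac{f(A+\ell I)-f(A)-\ell f'(A)}{\ell^2}\Big].$$

*(c) If $g\in\mathcal F_3$ and $X\preceq I$, put $h(y)=g(y+1)-g(y)$ and $\beta=\sqrt h$. Then $\beta$ is convex, and*
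$$\operatorname{tr}\big[X\big(g(A+X)-g(A)\big)\big]\le\operatorname{tr}[X^2h(A)]-\tfrac16\big\|[X,\beta(A)]\big\|_F^2 .$$

*Proof.* Convolution with a compactly supported smooth probability density preserves the hypotheses, and the conclusions pass to the limit. We may therefore assume that $f$ and $g$ are smooth. In (c), let $f$ be an antiderivative of $g$.

Put $\phi(r,c)=\operatorname{tr}f(A+rX+cI)$. Lemma 7, applied to $f(\cdot+c)$, gives
$$\partial_r^j\phi(r,c)=\int y^jf^{(j)}(s+ry+c)\,d\mu_0+\int y^jf^{(j+2)}(s+ry+c)\,d\mu_2.\tag{4}$$

(a) Both measures are supported on $0\le y\le1$, and $f'$ and $f'''$ are nondecreasing. For $c\ge0$, (4) therefore gives
$$\partial_r\phi(c,0)\le\partial_r\phi(0,c)=\operatorname{tr}[Xf'(A+cI)].$$
Integrate over $c\in[0,1]$.

(b) Now $y\le\ell$, and $f''$ and $f^{(4)}$ are nondecreasing. For $c\ge0$, (4) and Lemma 5 give
$$\partial_r^2\phi(c,0)\le\partial_r^2\phi(0,c\ell)=\sum_{j,k}f'[a_j+c\ell,\,a_k+c\ell]\,|X_{jk}|^2.\tag{5}$$
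Since $f''$ is convex, its average over an interval is at most the mean of its endpoint values. The right side of (5) is thus at most $\operatorname{tr}[X^2f''(A+c\ell I)]$. Multiply by $1-c$, integrate over $[0,1]$, and use Taylor's formula on both sides.

(c) Inequality (5) holds with $\ell=1$. Integrating it over $c\in[0,1]$ gives
$$\operatorname{tr}\big[X\big(g(A+X)-g(A)\big)\big]\le\sum_{j,k}|X_{jk}|^2\int_0^1h\big((1-u)a_j+ua_k\big)\,du .$$
We have $h=\int_0^1g'(\cdot+c)\,dc\in\mathcal F_2$. So $\beta(y)$ is an $L^2$ norm of $t\mapsto(y-t)_+$, and is convex. Writing $\beta_j=\beta(a_j)$, the last integral is at most
$$\int_0^1\big((1-u)\beta_j+u\beta_k\big)^2du=\frac{\beta_j^2+\beta_k^2}2-\frac{(\beta_j-\beta_k)^2}6 .$$
Summing over $j,k$ proves the claim. ∎

Part (a) also covers the even monomials, for which (2) was conjectured in [6]. We do not need that case.

## 4 Tail Bounds and Analysis

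### 4.1 Binomial and Poisson comparisons

Let $X_1,\dots,X_n$ be adapted $d\times d$ Hermitian matrices. Write $S_k=X_1+\dots+X_k$, and let $\mathbb E_{k-1}$ denote expectation conditional on the past.

**Theorem 9.** *Suppose that one of the following holds almost surely for all $k$.*

1. *$0\preceq X_k\preceq I$ and $\mathbb E_{k-1}X_k\preceq pI$, with $p\in(0,1)$. Put $T=\mathrm{Bin}(n,p)$ and $m=3$.*
2. *$\mathbb E_{k-1}X_k=0$, $X_k\preceq I$ and $\mathbb E_{k-1}X_k^2\preceq vI$. Put $T=(1+v)\,\mathrm{Bin}(n,\frac v{1+v})-nv$ and $m=4$.*
3. *$\mathbb E_{k-1}X_k=0$, $X_k\preceq I$ and $\sum_j\|\mathbb E_{j-1}X_j^2\|_{\rm op}\le\sigma^2$. Put $T=\Pi_{\sigma^2}-\sigma^2$ and $m=4$.*

*Then, for every $x$ in the support of $T$,*
$$\mathbb P\Big(\max_{1\le k\le n}\lambda_{\max}(S_k)\ge x\Big)\le c_m\,d\,\mathbb P(T\ge x).$$

*Proof.* Fix $t<x$ and let $f(y)=(y-t)_+^m$. The process $\operatorname{tr}f(S_k)$ is a non-negative submartingale, by monotonicity in case 1 and by convexity in the other cases. By Doob's inequality and Lemma 6, it suffices to show
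$$\mathbb E\operatorname{tr}f(S_n)\le d\,\mathbb Ef(T).\tag{6}$$

**Case 1.** For $F\in\mathcal F_3$, Theorem 8(a) and $F(y+1)\ge F(y)$ give
$$\mathbb E_{k-1}\operatorname{tr}F(S_k)\le\operatorname{tr}\big[(1-p)F(S_{k-1})+pF(S_{k-1}+I)\big].$$
The function on the right is again in $\mathcal F_3$, so backward induction gives (6).

**Case 2.** For $F\in\mathcal F_4$, apply Theorem 8(b) with $A=S_{k-1}-vI$, $X=X_k+vI$ and $\ell=1+v$. We have $\mathbb E_{k-1}X=vI$ and $\mathbb E_{k-1}X^2\preceq v(1+v)I$, and the matrix multiplying $X^2$ is positive semidefinite. The derivative terms cancel, leaving
$$\mathbb E_{k-1}\operatorname{tr}F(S_k)\le\operatorname{tr}\Big[\frac{F(S_{k-1}-vI)+vF(S_{k-1}+I)}{1+v}\Big].$$
Backward induction again gives (6).

**Case 3.** Let $F_w(y)=\mathbb Ef(y+\Pi_w-w)$, which lies in $\mathcal F_4$. Then
$$\partial_wF_w(y)=F_w(y+1)-F_w(y)-F_w'(y)=\int_0^1(1-c)\,\mathbb Ef''(y+c+\Pi_w-w)\,dc .$$
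This is non-negative, and it is nondecreasing in $w$ because $f''$ is convex. Hence $F_w+v\,\partial_wF_w\le F_{w+v}$ for $v\ge0$.

Define the predictable sequence $w_k=\sigma^2-\sum_{j\le k}\|\mathbb E_{j-1}X_j^2\|_{\rm op}$. By Theorem 8(b), $\operatorname{tr}F_{w_k}(S_k)$ is a supermartingale. It starts at $d\,\mathbb Ef(T)$, and $F_{w_n}\ge f$ by Jensen's inequality. This gives (6). ∎

### 4.2 Gaussian comparison

**Theorem 10.** *Let $S=\sum_iX_i$ be a sum of independent centered Hermitian matrices. Suppose that $X_i^2\preceq C_i^2$ for fixed Hermitian $C_i$ with $\sum_iC_i^2\preceq\sigma^2I$. Then, for all $x$,*
$$\mathbb P(\lambda_{\max}(S)\ge x)\le c_3\,d\,\bar\Phi(x/\sigma).$$

*Proof.* We begin as in [13]. Let $g'$ be convex and non-negative. For Hermitian $Y,Y'$ with eigenpairs $(y_j,v_j)$ and $(y'_k,v'_k)$, and $D=Y-Y'$,
$$\operatorname{tr}\big[D(g(Y)-g(Y'))\big]=\sum_{j,k}|v_j^*Dv_k'|^2\,g[y_j,y_k']\le\tfrac12\operatorname{tr}\big[D^2(g'(Y)+g'(Y'))\big].$$
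Let $S'$ be $S$ with $X_i$ replaced by an independent copy. By exchangeability,
$$\mathbb E\operatorname{tr}[X_ig(S)]=\tfrac12\mathbb E\operatorname{tr}\big[(S-S')(g(S)-g(S'))\big]\le\tfrac12\mathbb E\operatorname{tr}\big[(X_i^2+\mathbb EX_i^2)g'(S)\big].$$
Summing over $i$ gives $\mathbb E\operatorname{tr}[Sg(S)]\le\sigma^2\mathbb E\operatorname{tr}g'(S)$.

Now let $f(y)=(y-t)_+^3$, let $Z$ be an independent standard Gaussian, and put $Y_u=\sqrt u\,S+\sqrt{1-u}\,\sigma ZI$. Gaussian integration by parts gives, for $0<u<1$,
$$\frac d{du}\mathbb E\operatorname{tr}f(Y_u)=\frac{\mathbb E\operatorname{tr}[Sf'(Y_u)]}{2\sqrt u}-\frac{\sigma^2}2\mathbb E\operatorname{tr}f''(Y_u).$$
This is non-positive, by the previous paragraph applied conditionally on $Z$ to $g(y)=f'(\sqrt u\,y+\sqrt{1-u}\,\sigma Z)$. Hence $\mathbb E\operatorname{tr}f(S)\le d\,\mathbb Ef(\sigma Z)$. Markov's inequality and Lemma 6 finish the proof. ∎

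### 4.3 Arbitrary independent summands

Fix a $(d,\sigma)$-sum $S$ and $0<x\le\sigma^2/10$. Put $u=x/\sigma^2$ and $\theta=\log(1+u)$. Then
$$\theta\le0.1,\qquad u\le1.05\,\theta,\qquad B=d\,e^{\sigma^2\psi(\theta)-\theta x}.$$

**Truncated exponential potential.** Define
$$e_k(s)=\begin{cases}e^s,&s\le0,\\ \sum_{j=0}^ks^j/j!,&s>0.\end{cases}$$
For $k\ge1$ we have $e_k'=e_{k-1}$, $\;e_k(s)-e_{k-1}(s)=s_+^k/k!$, and
$$e_k(s)=\frac1{k!}\int_{-\infty}^0(s-t)_+^k\,e^t\,dt\le e^s.$$
We use the functions
$$g(y)=e_3\big(\theta(y-x)+3\big)\in\mathcal F_3,\qquad h(y)=g(y+1)-g(y),\qquad\beta=\sqrt h .$$

Since $e_0\le e_1\le e_2$, we have $0\le h'\le\theta h$ and $h''\le\theta h'$. Together with the convexity of $\beta$, this gives
$$0\le\beta'\le\tfrac\theta2\beta,\qquad0\le\beta''\le\theta\beta'.\tag{7}$$
Also, $(\theta g-g')(y)=\theta(\theta(y-x)+3)_+^3/6$. Therefore
$$u\,g(y)-h(y)=\int_0^1e^{\theta(1-c)}(\theta g-g')(y+c)\,dc\ \ge\ 4.5\,u\cdot\mathbf 1\{y\ge x\}.\tag{8}$$

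The next lemma removes one summand and puts it back.

**Lemma 11.** *Let $a_i^2=\mathbb E\operatorname{tr}[V_i^2h(S)]$ and $b_i^2=\mathbb E\operatorname{tr}[V_ih(S)]$, with $a_i,b_i\ge0$. Then*
$$\mathbb E\operatorname{tr}[X_ig(S)]\le b_i^2+4\theta a_ib_i .$$

*Proof.* Drop the index $i$. Since $0\preceq V\preceq I$, we have $a\le b$. For $r\in[0,1]$, put
$$A_r=S-(1-r)X,\qquad\beta_r=\beta(A_r),\qquad\gamma_r=\|[X,\beta_r]\|_F,\qquad\Gamma=\|[X,\beta_0]\|_2 .$$
The matrix $A_0$ is independent of $X$, and $\mathbb EX=0$. Theorem 8(c) gives
$$\mathbb E\operatorname{tr}[Xg(S)]\le\mathbb E\operatorname{tr}[V\beta_0^2]-\Gamma^2/6 .$$
Write $\beta_0=\beta_1+D$ and expand the square. Since $a=\|V\beta_1\|_2$ and $b=\|V^{1/2}\beta_1\|_2$,
$$\mathbb E\operatorname{tr}[Xg(S)]\le b^2+2a\|D\|_2+\|V^{1/2}D\|_2^2-\Gamma^2/6.\tag{9}$$

**Step 1: the commutator changes slowly.** By (7), for all $s,t$,
$$|\beta[s,t]-\beta'(s)|\le|\beta'(t)-\beta'(s)|\le\theta|\beta(t)-\beta(s)|.$$
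Apply this entrywise in an eigenbasis of $A_r$. It gives $\|[X,\beta'(A_r)]\|_F\le\theta\gamma_r$. By Lemma 5, it also gives
$$\dot\beta_r=\beta'(A_r)X+E_r=X\beta'(A_r)+E_r^*,\qquad\|E_r\|_F\le\theta\gamma_r.\tag{10}$$
Thus $[X,\dot\beta_r]=[X,\beta'(A_r)]X+[X,E_r]$ has Frobenius norm at most $3\theta\gamma_r$. Grönwall's inequality yields $\gamma_r\le e^{3\theta}\gamma_0\le1.35\gamma_0$.

**Step 2: weighted norms change slowly.** Let $W$ be any matrix with $\|W\|_{\rm op}\le1$. The first form of (10), together with (7), gives
$$\|W\dot\beta_r\|_F\le\tfrac\theta2\|W\beta_r\|_F+1.35\,\theta\gamma_0.$$
By Grönwall's inequality, for all $r,r'\in[0,1]$,
$$\|W\beta_r\|_F\le1.06\|W\beta_{r'}\|_F+0.15\gamma_0.\tag{11}$$
The second form of (10) gives $\|W\dot\beta_r\|_F\le\frac\theta2\|WX\beta_r\|_F+1.35\,\theta\gamma_0$. Integrating, and applying (11) to $WX$,
$$\|WD\|_F\le\theta\big(0.53\|WX\beta_0\|_F+1.43\gamma_0\big).\tag{12}$$

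**Step 3: averaging over $X$.** By independence and (11),
$$\|X\beta_0\|_2=\|V^{1/2}\beta_0\|_2\le1.06\,b+0.15\,\Gamma .$$
Independence also gives $\|V^{1/2}\beta_0X\|_2^2=\mathbb E\operatorname{tr}[V\beta_0V\beta_0]\le\|V\beta_0\|_2^2$. Commuting $X$ past $\beta_0$ and using (11),
$$\|V^{1/2}X\beta_0\|_2\le\|V\beta_0\|_2+\Gamma\le1.06\,a+1.15\,\Gamma .$$
Inserting these bounds in (12), with $W=I$ and $W=V^{1/2}$, we get
$$\|D\|_2\le\theta(0.57\,b+1.51\,\Gamma),\qquad\|V^{1/2}D\|_2\le\theta(0.57\,a+2.04\,\Gamma).$$
The two middle terms of (9) therefore sum to at most
$$1.14\,\theta ab+3.02\,\theta a\Gamma+0.65\,\theta^2a^2+8.33\,\theta^2\Gamma^2 .$$
Finally, use $8.33\,\theta^2\le\frac1{12}$, $\;3.02\,\theta a\Gamma\le\frac{\Gamma^2}{12}+27.4\,\theta^2a^2$, and $\theta^2a^2\le0.1\,\theta ab$. The sum is at most $4\theta ab+\Gamma^2/6$, and the commutator term cancels in (9). ∎

**Theorem 12 (Main; the missing factor).** *For every $(d,\sigma)$-sum $S$ and $0<x\le\sigma^2/10$,*
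$$\mathbb P(\lambda_{\max}(S)\ge x)\le31\,\frac\sigma x\,d\,e^{-\sigma^2H(x/\sigma^2)} .$$

*Proof.* By (1), we may assume $x>31\sigma$, and hence $\theta>1/\sigma$. Let $N$ be the expected number of eigenvalues of $S$ that are at least $x$. It suffices to bound $N$.

Sum Lemma 11 over $i$, using $\sum_ib_i^2\le\sigma^2\mathbb E\operatorname{tr}h(S)$. Combining the result with (8) gives
$$4.5\,xN\le x\,\mathbb E\operatorname{tr}g(S)-\sigma^2\mathbb E\operatorname{tr}h(S)\le\mathbb E\operatorname{tr}[(x-S)g(S)]+4\theta\sum_ia_ib_i.\tag{13}$$

**First term.** We have $g(y)\le e^3e^{\theta(y-x)}$ and $(x-y)_+\le\sigma e^{(x-y)/\sigma-1}$. The function $\vartheta\mapsto\sigma^2\psi(\vartheta)-\vartheta x$ has derivative zero at $\theta$, and second derivative at most $1.1\sigma^2$ on $[0,\theta]$. Lemma 4 at $\vartheta=\theta-1/\sigma$ therefore gives
$$\mathbb E\operatorname{tr}[(x-S)g(S)]\le e^2\sigma\,\mathbb E\operatorname{tr}e^{(\theta-1/\sigma)(S-x)}\le e^{2.55}\sigma B\le0.64\,e^3\sigma B .$$

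**Second term.** Let $Q=\frac{\theta^4}9\sum_iV_i^2$. For $0\le w\le0.01$ we have $w-\log(1+w)\ge\frac49w^2$. Since $\theta^2/2\le\psi(\theta)\le0.01$, it follows that
$$Q+\sum_i\log(I+\psi(\theta)V_i)\preceq\psi(\theta)\sum_iV_i\preceq\sigma^2\psi(\theta)I .$$
Convexity of the trace exponential gives $\operatorname{tr}[(I+Q)e^{\theta S}]\le\operatorname{tr}e^{Q+\theta S}$. By Lemma 4, the quantities
$$m_0=\mathbb E\operatorname{tr}e^{\theta(S-x)},\qquad m_1=\mathbb E\operatorname{tr}\big[Qe^{\theta(S-x)}\big]$$
satisfy $m_0+m_1\le B$.

By (8), $h(y)\le u\,g(y)\le ue^3e^{\theta(y-x)}$. Hence $\sum_ia_i^2\le9ue^3m_1/\theta^4$ and $\sum_ib_i^2\le ue^3\sigma^2m_0$. Cauchy–Schwarz gives
$$4\theta\sum_ia_ib_i\le\frac{12u}\theta\,e^3\sigma\sqrt{m_0m_1}\le6.3\,e^3\sigma B .$$

Substituting both bounds in (13) gives $N\le\frac{6.94e^3}{4.5}\cdot\frac\sigma xB\le31\,\frac\sigma xB$. ∎

**Corollary 13.** *There is an absolute constant $C$ such that, for all $x>0$,*
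$$\mathcal P(d,\sigma,x)\le C\,d\,\bar\Phi\Big(\frac x{\sqrt{\sigma^2+x/3}}\Big).$$

*Proof.* Recall that $\bar\Phi(z)=\Theta(e^{-z^2/2}/(1+z))$ for $z\ge0$. For $x\le\sigma^2/10$, combine Theorem 12, inequality (1) and $\sigma/x\le1/z$.

For larger $x$, note that the ratio of $H(u)$ to $u^2/(2+2u/3)$ is continuous, exceeds $1$ for $u>0$, and tends to infinity with $u$. It is therefore at least $1+c$ on $[0.1,\infty)$, for some $c>0$. Then $B\le d\,e^{-(1+c)z^2/2}=O(d\,\bar\Phi(z))$. ∎

## 5 Matching Lower Bounds

Suppose that the summands are diagonal, and that the diagonal entries of $S$ are independent copies of $T$. With $q=\mathbb P(T\ge x)$,
$$\mathbb P(\lambda_{\max}(S)\ge x)=1-(1-q)^d\ge(1-e^{-1})\min\{1,dq\}.\tag{14}$$
Each $T$ in Table 1 is an admissible scalar sum or a limit of such sums. Theorems 9 and 10, capped at $1$, are thus optimal up to absolute constants. The same holds for Theorem 12.

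**Theorem 14 (Lower bound).** *For $\sigma\le x\le\sigma^2/10$,*
$$\mathcal P(d,\sigma,x)\ge\frac1{72}\min\Big\{1,\ \frac\sigma x\,d\,e^{-\sigma^2H(x/\sigma^2)}\Big\}.$$

*Proof.* Take $T$ from case 2 of Theorem 9 with $v=\sigma^2/n\le1$. As $n\to\infty$, it converges in law to $\Pi_{\sigma^2}-\sigma^2$. By (14), it suffices to show
$$\mathbb P(\Pi_{\sigma^2}-\sigma^2>x)\ge\frac\sigma{45x}\,e^{-\sigma^2H(x/\sigma^2)} .$$
At least $\sigma^2/(2x)$ integers $k$ satisfy $x<k-\sigma^2\le x+\sigma^2/x$. Each has $k\le1.2\sigma^2$, and Stirling's bound gives
$$\mathbb P(\Pi_{\sigma^2}=k)\ge\frac{e^{-\sigma^2H(k/\sigma^2-1)}}{e\sqrt k}.$$
The function $y\mapsto\sigma^2H(y/\sigma^2)$ has derivative at most $2x/\sigma^2$ on $[x,x+\sigma^2/x]$, so it grows by at most $2$ there. Sum over $k$ and use $2e^3\sqrt{1.2}<45$. ∎

## 6 Applications in Learning Theory

### 6.1 Covariance estimation and leverage-score sampling

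Let $\varphi_1,\dots,\varphi_n\in\mathbb C^d$ be i.i.d., with $\mathbb E\varphi\varphi^*=I$ and $\|\varphi\|^2\le K$. Necessarily $K\ge d$. Put $G_n=\sum_i\varphi_i\varphi_i^*$.

The case $K=d$ describes leverage-score sampling after whitening. A lower bound on $\lambda_{\min}(G_n)/n$ is the basic stability condition for sampled least squares [19]. The *coordinate distribution* gives probability $1/K$ to $\sqrt K$ times each standard basis vector, and the remaining probability to $0$.

**Corollary 15.** *For every integer $0\le m\le n$,*
$$\mathbb P(\lambda_{\min}(G_n)\le Km)\le4.47\,d\,\mathbb P(\mathrm{Bin}(n,1/K)\le m).$$
*The left side is at most $7.1$ times its value under the coordinate distribution. Both statements also hold for $\lambda_{\max}(G_n)\ge Km$, with the upper binomial tail.*

*Proof.* The case $K=1$ is deterministic. Otherwise, apply case 1 of Theorem 9 to $I-\varphi_i\varphi_i^*/K$ for the lower tail, and to $\varphi_i\varphi_i^*/K$ for the upper tail.

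Under the coordinate distribution, the eigenvalues of $G_n/K$ are multinomial counts. These are negatively associated [20], so the probability that all of them exceed $m$ is at most the product of the marginal probabilities. The same holds for all of them being below $m$. The lower bound in (14) therefore applies, and $4.47/(1-e^{-1})<7.1$. ∎

Let $n_*$ be the least integer such that $\mathbb P(\lambda_{\min}(G_n)\le(1-\epsilon)n)\le\delta$ for all $n\ge n_*$ and all distributions as above. Let $\mathrm{kl}$ denote the binary relative entropy.

**Corollary 16.** *Fix $\epsilon\in(0,1)$. Uniformly over $K\ge d\ge2$ and $0<\delta\le1/2$,*
$$n_*=\frac{\log(d/\delta)-\frac12\log\log(d/\delta)+O_\epsilon(1)}{\mathrm{kl}\big(\frac{1-\epsilon}K\,\big\|\,\frac1K\big)} .$$

The proof is given in Appendix A.

### 6.2 Rademacher complexity of the spectraplex

Consider the predictors $C\mapsto\operatorname{tr}[WC]$, where $W\succeq0$ and $\operatorname{tr}W=1$. On Hermitian data $C_1,\dots,C_n$, their unnormalized Rademacher complexity is $\mathfrak R=\mathbb E\lambda_{\max}(\sum_i\varepsilon_iC_i)$, with independent uniform signs $\varepsilon_i$.

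**Corollary 17.** *If $d\ge2$ and $\sum_iC_i^2\preceq\sigma^2I$, then*
$$\mathfrak R\le\sigma\Big(\sqrt{2\log d-\log\log d}+\frac2{\sqrt{\log d}}\Big).$$
*This is optimal up to an additive $O(\sigma/\sqrt{\log d})$.*

*Proof.* Let $z_0^2=2\log d-\log\log d\ge\log d$. By Theorem 10,
$$\frac{\mathfrak R}\sigma\le z_0+c_3d\int_{z_0}^\infty\bar\Phi(y)\,dy\le z_0+\frac{c_3\,d\,e^{-z_0^2/2}}{\sqrt{2\pi}\,z_0^2}\le z_0+\frac2{\sqrt{\log d}} .$$
For optimality, take $m$ copies of $\sigma/\sqrt m$ times each coordinate projection. As $m\to\infty$, $\mathfrak R/\sigma$ tends to the expected maximum of $d$ independent standard Gaussians, which is $z_0+O(1/\sqrt{\log d})$. ∎

## A Omitted Proof for the Sample Complexity

*Proof of Corollary 16.* All constants here depend only on $\epsilon$. Put
$$p=1/K\le1/2,\qquad\kappa=\mathrm{kl}((1-\epsilon)p\,\|\,p),\qquad L=\log(d/\delta).$$
Then $\kappa=\Theta(p)$.

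Suppose that $n\kappa$ exceeds a sufficiently large constant, and let $m$ be an integer within $1$ of $(1-\epsilon)np$. Stirling's formula gives
$$\mathbb P(\mathrm{Bin}(n,p)=m)=\Theta\big(m^{-1/2}e^{-n\,\mathrm{kl}(m/n\,\|\,p)}\big).$$
The derivative of $\mathrm{kl}(\cdot\,\|\,p)$ is $O(1)$ on $[(1-\epsilon)p/2,\,p]$, so $n\,\mathrm{kl}(m/n\,\|\,p)=n\kappa+O(1)$.

For $1\le j\le m$, the ratio of the binomial probabilities at $j-1$ and $j$ is
$$\frac{j(1-p)}{(n-j+1)p}\le\frac j{np}\le1-\frac\epsilon2 .$$
Summing the geometric series gives $\mathbb P(\mathrm{Bin}(n,p)\le m)=\Theta((n\kappa)^{-1/2}e^{-n\kappa})$.

Apply Corollary 15 with $m=\lceil(1-\epsilon)np\rceil$, and the lower bound in its proof with $m=\lfloor(1-\epsilon)np\rfloor$. The worst-case failure probability $\delta_n$ satisfies
$$(1-e^{-1})\min\Big\{1,\ \frac{c\,d\,e^{-n\kappa}}{\sqrt{n\kappa}}\Big\}\le\delta_n\le\frac{C\,d\,e^{-n\kappa}}{\sqrt{n\kappa}} .$$

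For a large constant $C'$, the upper bound is at most $\delta$ whenever $n\kappa\ge L-\frac12\log L+C'$. If $L$ exceeds a constant, the lower bound exceeds $\delta$ at $n=\lfloor(L-\frac12\log L-C')/\kappa\rfloor$, because $\delta\le\frac12<1-e^{-1}$. For bounded $L$, the claimed lower bound follows from $n_*\ge0$. ∎
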